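\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dDT}{\delta_{\mathrm{DT}}}
\newcommand{\dcvx}{\delta_{\mathrm{cvx}}}

\begin{document}

\title{Existence of convex penalties with a\\ covariance-free phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector in $\R^p$ from $n$ independent Gaussian measurements with an arbitrary nonsingular covariance $\Sigma$. The phase boundary of the LASSO moves with $\Sigma$ and with the signs of the signal, and it can come arbitrarily close to $n=p$. We prove that convexity is not the cause. For every $\Sigma$ there is a norm, depending only on $\Sigma$, whose minimization recovers each fixed $k$-sparse signal with high probability when $n/p$ lies above an explicit curve $\delta_*(k/p)$. Above the same curve the noise sensitivity in the $\Sigma$-norm is bounded. The curve does not involve $\Sigma$ or the signs, and it is below one whenever $k/p<1$. As $k/p\to0$ it is asymptotic to the Donoho--Tanner curve, which no convex penalty improves at $\Sigma=I$. The construction applies to every finite union of subspaces. For unions of $e^{hp}$ subspaces of dimension $\epsilon p$, we determine the worst-case phase boundary of convex recovery exactly. For every fixed design with Gaussian noise, we obtain a convex penalized least squares estimator with prediction risk at most $(2+o(1))\sigma^2k\log(p/k)$ as $k/p\to0$, with no restricted eigenvalue condition. The norms are built from optimal transport and a minimax argument. These are existence results, and we do not claim that the norms can be evaluated in polynomial time.
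\end{abstract}

\section{Introduction}

\subsection{Phase transition of convex penalties}

Suppose that a vector $\beta_0\in\R^p$ with at most $k$ nonzero entries is observed through $y=X\beta_0+w\in\R^n$. The rows of $X$ are independent $N(0,\Sigma/n)$ vectors with $\Sigma\succ0$, and $w$ is noise. When $w=0$, a convex penalty $f$ leads to the program
\begin{equation}\label{prog}
\text{minimize } f(\beta)\quad\text{subject to } X\beta=y .
\end{equation}
Here a \emph{penalty} is a finite convex function on $\R^p$ that is chosen before $X$ is drawn. It may depend on $\Sigma$. We say that $f$ \emph{recovers} $\beta_0$ if $\beta_0$ is the unique solution of (\ref{prog}). All probabilities refer to a fixed signal, so our thresholds are weak thresholds.

Let $k/p\to\epsilon$ and $n/p\to\delta$. For $f=\|\cdot\|_1$ and $\Sigma=I$, the probability of recovery tends to one above the Donoho--Tanner curve
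\begin{equation}\label{dt}
\dDT(\epsilon)=\min_{\alpha\ge0}\big\{\epsilon(1+\alpha^2)+(1-\epsilon)\E(|Z|-\alpha)_+^2\big\},\qquad Z\sim N(0,1),
\end{equation}
and to zero below it. Moreover $\dDT(\epsilon)\sim2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ \citep{dt09,almt}. \citet{huang} derived the corresponding curve for well-conditioned $\Sigma$ and found that it depends on both $\Sigma$ and the sign pattern of $\beta_0$. That paper closes by asking how other regularizers compare under dependence, and what becomes of the transition in the presence of noise.

The effect of $\Sigma$ on the LASSO can be as large as possible. For any $\epsilon>0$ and $\delta<1$, some block-diagonal covariance defeats every weighted $l_1$ penalty (Proposition \ref{prop:lasso}). This raises a basic question. Is there a covariance that defeats \emph{every} convex penalty, or does convex recovery have a phase transition that survives arbitrary dependence?

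We show that such a transition exists. Let $q\in(\epsilon,1)$ solve the first equation below, and put
\begin{equation}\label{curve}
q^{\epsilon}(1-q)^{1-\epsilon}=\big\{\epsilon^{\epsilon}(1-\epsilon)^{1-\epsilon}\big\}^3,
\qquad
\delta_*(\epsilon)=\epsilon+(1-\epsilon)q .
\end{equation}
For every $\Sigma\succ0$ there is a single norm that recovers each fixed $\epsilon p$-sparse signal with probability tending to one whenever $\delta>\delta_*(\epsilon)$ (Theorem \ref{thm:phase}). No bound on the condition number is needed. We have $\delta_*(\epsilon)<1$ for all $\epsilon<1$, and $\delta_*(\epsilon)/\dDT(\epsilon)\to1$ as $\epsilon\to0$. Thus, to first order in the sparse limit, no covariance is harder for convex recovery than the identity (Corollary \ref{cor:id}).

Sparsity enters the proof only through the number of supports and their dimension. The result therefore holds for every finite union of subspaces, however they are positioned. In that generality our curve is the exact worst-case boundary (Theorem \ref{thm:exact}). The same construction gives an oracle inequality with leading constant one for every fixed design with Gaussian noise (Theorem \ref{thm:risk}). All of these results concern the existence of a penalty, and they do not bound the cost of evaluating it.

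\subsection{Optimal transport}

The performance of $f$ at a point $x$ is governed by the distance from a standard Gaussian vector to a multiple of the subdifferential $\partial f(x)$. After the change of variable $x=\Sigma^{1/2}\beta$, we need a convex function whose subdifferential is large at every point of a given union of subspaces.

The obvious candidate is the gauge of the convex hull of all unit vectors in the union. It does not work. Take the $p$ lines spanned by $e_1$ and by $e_1+\eta e_j$, $2\le j\le p$. Every subgradient $u$ of this gauge at $e_1$ has $u_1=1$ and $u_j\le\eta/2$. For small $\eta$, the expected squared distance is then at least about $p/2$ instead of $O(\log p)$. The neighboring lines have taken most of the room in the dual space.

Optimal transport lets us allocate that room. Given a prior on the union, we transport a Gaussian vector $g$ to the prior by the gradient of a convex function. The conjugate function $f$ satisfies $g\in\partial f(x)$, where $x$ is the image of $g$. The key observation is that, once we know which subspace $V$ contains $x$, the point $x$ is determined by the projection of $g$ onto $V$. Conditioning on $x$ therefore costs only $\dim V$ linear coordinates and the information needed to name $V$. The angles between the subspaces play no part, and neither do the scales present in the prior. An entropy inequality turns this observation into a distance bound. Since the bound holds for every prior and the distance is convex in $f$, one function satisfies it at all points.

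\subsection{Related work}

The link between subdifferentials, Gaussian measurements and denoising was developed by \citet{crpw}, \citet{almt}, \citet{toh} and \citet{oh}. These papers analyze a given penalty, and we use their methods to pass from geometry to estimation. The noise sensitivity transition at $\Sigma=I$ is due to \citet{dmm}. \citet{huang} and \citet{cmw} characterize the LASSO for correlated designs with bounded condition number.

Several lower bounds are known for restricted classes of penalties. \citet{zwj17} give designs on which coordinate-separable penalties attain only a slow prediction rate. \citet{kkmr21,kkmr22} construct covariances for which no invertible change of basis rescues the LASSO. Our theorems show that such bounds cannot be extended to all convex penalties. At $\Sigma=I$, \citet{cm} identify the limits of symmetric convex penalties, and \citet{tgv} prove optimality properties of the $l_1$ norm. The lower bound in Corollary \ref{cor:id} is of the same kind.

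Nonconvex methods need no conditioning. This is known for sampling from unions of subspaces \citep{bd}, for model selection \citep{bm}, and for exponential weighting \citep{lb,rt}. The closest convex result that we know is that of \citet{rrn}. They obtain measurement bounds of a similar shape for an atomic norm, but their bounds depend on the relative orientation of the subspaces. On the algorithmic side, \citet{cms} handle arbitrary designs in polynomial time when the support is uniformly random, with a sample size of order $k^4$ up to logarithms and accuracy factors. We are not aware of an earlier convex penalty that attains the order $k\log(p/k)$ for every covariance and every signal.

The transport tools are classical. We use the semi-discrete case of the theorem of \citet{brenier}, in the form given by \citet{aha}. For unions of lines, the idea is close to the construction by \citet{alex} of polytopes with vertices on given rays and with prescribed curvatures. The entropy step follows the proof of the Gaussian transport inequality by \citet{tal}, which uses the triangular map of \citet{knothe}. We need its dimensional form; see \citet{bgg}. What is new here is the use of these tools conditionally on a projection, together with the minimax step that produces a single norm.

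\section{Risk of norm-penalized least squares}\label{sec:risk}

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^T\Sigma v$. For a finite convex function $f$ on $\R^p$, a point $x$ and $t>0$, define
\begin{equation}\label{D}
D_f(x,t)=\E\,\dist^2\big(z,\;t\,\partial f(x)\big),\qquad z\sim N(0,I_p).
\end{equation}
For $\epsilon,q\in(0,1)$ let
\[
K(\epsilon,q)=\epsilon\log\frac{\epsilon}{q}+(1-\epsilon)\log\frac{1-\epsilon}{1-q}.
\]
As $q$ goes from $\epsilon$ to $1$, this function increases from $0$ to $\infty$. For $h>0$ we can therefore define $q(\epsilon,h)\in(\epsilon,1)$ and a continuous function $\delta_*(\epsilon,h)<1$ by
\begin{equation}\label{curve2}
K\big(\epsilon,q(\epsilon,h)\big)=2h,\qquad
\delta_*(\epsilon,h)=1-(1-\epsilon)\big(1-q(\epsilon,h)\big).
\end{equation}
The curve (\ref{curve}) is $\delta_*(\epsilon)=\delta_*(\epsilon,H(\epsilon))$, where $H(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$.

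All of our upper bounds come from the following geometric statement.

\begin{theorem}\label{thm:norm}
Let $V_1,\dots,V_N$ be linear subspaces of $\R^p$ with dimensions $d_1,\dots,d_N$. Let $L_1,\dots,L_N$ be real numbers with $\sum_me^{-L_m}<1$.
\begin{enumerate}
\item[(a)] There is a norm $f$ on $\R^p$ such that, for every $m$ and every $x\in V_m$,
\[
D_f(x,1)\le 2d_m+2\sqrt{d_mL_m}+2L_m .
\]
\item[(b)] Assume $0<d_m<p$ for all $m$, and put $\delta_m=\delta_*(d_m/p,L_m/p)$. There is a norm $f$ on $\R^p$ such that, for every $m$ and every $x\in V_m$,
\[
D_f\big(x,\sqrt{1-\delta_m}\big)\le p\,\delta_m .
\]
\end{enumerate}
\end{theorem}

The subspaces may intersect or be nearly parallel. Part (a) is free of the ambient dimension and uses the same scale $t=1$ for all subspaces. Part (b) gives the sharp constant when $d_m$ and $L_m$ are proportional to $p$.

For sparse regression we assign to each support of size $k$ the number
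\begin{equation}\label{ell}
\ell_k=\log\Big\{(k+1)(k+2)\binom pk\Big\}.
\end{equation}
Then $\sum_{S\subseteq\{1,\dots,p\}}e^{-\ell_{|S|}}=1-1/(p+2)<1$. For $k\ge1$ and $k/p\to0$ we have $\ell_k=(1+o(1))k\log(p/k)$.

\begin{theorem}\label{thm:risk}
For every fixed $n\times p$ matrix $X$ there is a norm $f_X$ on $\R^n$ with the following property. Let $y=\mu+w$ with $\mu\in\R^n$ arbitrary and $w\sim N(0,\sigma^2I_n)$, and let
\[
\hat\beta\in\operatorname*{argmin}_{\beta\in\R^p}\Big\{\frac12\|y-X\beta\|^2+\sigma f_X(X\beta)\Big\}.
\]
Then, for every $0\le k\le p$ and every $\beta$ with at most $k$ nonzero entries,
\[
\E\|X\hat\beta-\mu\|^2\le\|X\beta-\mu\|^2+\sigma^2\big(2k+2\sqrt{k\ell_k}+2\ell_k\big).
\]
\end{theorem}

The estimator does not use $k$. If $\mu=X\beta_0$ with $\beta_0$ $k$-sparse, $k\ge1$ and $k/p\to0$, its risk is at most $(2+o(1))\sigma^2k\log(p/k)$, uniformly over all designs. For an orthonormal design this is the minimax risk over all estimators \citep{dj}, so the constant $2$ cannot be lowered.

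\section{Phase transition under arbitrary dependence}\label{sec:phase}

We return to a design $X$ with independent $N(0,\Sigma/n)$ rows. The noise $w$ is any random vector independent of $X$. We first record that reweighting the LASSO cannot give a boundary valid for all $\Sigma$. The argument is a simple case of the near-dependence obstruction used by \citet{kkmr21}.

\begin{proposition}\label{prop:lasso}
Fix $\epsilon,\delta\in(0,1)$. There is a matrix $\Sigma_s\succ0$ of fixed size $s\times s$ with the following property. Let $\Sigma$ be block-diagonal with all blocks equal to $\Sigma_s$, and let $n=\lfloor\delta p\rfloor$. For all weights $c_j\ge0$, some vector with at most $\epsilon p$ nonzero entries is recovered by $\sum_jc_j|\beta_j|$ with probability $o(1)$ as $p\to\infty$, uniformly in the weights.
\end{proposition}

General norms behave differently.

\begin{theorem}\label{thm:phase}
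For every $\Sigma\succ0$ there is a norm $f_\Sigma$ on $\R^p$ with the following property. Let $1\le k<p$ and $r>0$, and put
\[
M_k=p\,\delta_*(k/p,\ell_k/p),\qquad t_k=\sqrt{1-M_k/p},\qquad \kappa=\frac{\sqrt{M_k}+1+r}{\sqrt n}.
\]
Assume $\kappa<1$, and fix $\beta_0$ with at most $k$ nonzero entries. With probability at least $1-e^{-r^2/2}$, every minimizer $\hat\beta$ of
\begin{equation}\label{sqrt}
\|y-X\beta\|+\frac{t_k}{\sqrt n}\,f_\Sigma(\beta)
\end{equation}
satisfies
\begin{equation}\label{err}
\|\hat\beta-\beta_0\|_\Sigma\le\frac{2\kappa}{1-\kappa^2}\,\|w\| .
\end{equation}
If $w=0$, then $f_\Sigma$ recovers $\beta_0$ with probability at least $1-e^{-r^2/2}$.

In particular, let $k/p\to\epsilon\in(0,1)$ and $n/p\to\delta>\delta_*(\epsilon)$, with any sequence of covariances $\Sigma\succ0$. Then noiseless recovery has probability tending to one. If $\|w\|^2/n\to\sigma_w^2$ in probability, then
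\[
\frac1p\|\hat\beta-\beta_0\|_\Sigma^2\le\frac{4\sigma_w^2\,\delta_*(\epsilon)}{(1-\delta_*(\epsilon)/\delta)^2}+o_P(1).
\]
\end{theorem}

The norm $f_\Sigma$ does not depend on $n$, $k$ or the signal. Hence the noiseless program (\ref{prog}) has no tuning parameter.

The next theorem shows that (\ref{curve2}) is the best possible curve in terms of the number of subspaces and their dimension.

\begin{theorem}\label{thm:exact}
Fix $\epsilon\in(0,1)$ and $h>0$. Let $n/p\to\delta$, with any sequence of covariances $\Sigma\succ0$. Call a subset of $\R^p$ a \emph{model} if it is a union of at most $e^{hp}$ subspaces of dimension $\lfloor\epsilon p\rfloor$.
\begin{enumerate}
\item[(a)] If $\delta>\delta_*(\epsilon,h)$, then every model has a norm that recovers each fixed point of the model with probability $1-o(1)$, uniformly over models and points.
\item[(b)] If $\delta<\delta_*(\epsilon,h)$, then there is a sequence of models such that, for every penalty, some point of the model is recovered with probability $o(1)$, uniformly over penalties.
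\end{enumerate}
\end{theorem}

The models in part (b) consist of random subspaces and are not sparse models. For sparse vectors we identify the worst case to first order. Let $\dcvx(\epsilon)$ be the infimum of all $\delta$ with the following property. For every sequence of covariances there are penalties for which the smallest recovery probability over $\lfloor\epsilon p\rfloor$-sparse signals tends to one at $n=\lceil\delta p\rceil$.

\begin{corollary}\label{cor:id}
For every $\epsilon\in(0,1)$,
\[
\dDT(\epsilon)\le\dcvx(\epsilon)\le\delta_*(\epsilon)<1,
\]
and the lower bound already holds for $\Sigma=I$. As $\epsilon\to0$, all three curves are asymptotic to $2\epsilon\log(1/\epsilon)$.
\end{corollary}

Block-diagonal covariances are the main examples of \citet{huang}, and they include those of Proposition \ref{prop:lasso}. For them the penalty can be chosen block by block.

\begin{corollary}\label{cor:block}
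Fix $\epsilon\in(0,1/2]$ and $h>H(\epsilon)$. Let $\Sigma\succ0$ be block-diagonal with blocks $\Sigma_b$, and split $\beta$ into the corresponding blocks $\beta_b$. There are norms $f_b$, each depending only on $(\Sigma_b,\epsilon,h)$, such that the finite-sample conclusions of Theorem \ref{thm:phase} hold for all $1\le k\le\epsilon p$ with
\[
f_\Sigma(\beta)=\sum_bf_b(\beta_b),\qquad t_k=1,\qquad M_k=p\big(2\epsilon+2\sqrt{\epsilon h}+2h\big).
\]
\end{corollary}

When all blocks are equal, the penalty is thus a sum of copies of one norm on a space of fixed dimension.

\section{Numerical illustration}

Table \ref{tab} compares (\ref{dt}) with (\ref{curve}). Its entries are rounded values of the two formulas and involve no simulation. At each listed sparsity, the guarantee that covers all covariances asks for fewer than $2.5$ times the measurements that the LASSO needs at $\Sigma=I$. By Proposition \ref{prop:lasso}, the corresponding worst-case value for the weighted LASSO is $1$ in every column. The ratio tends to one as $\epsilon\to0$, but the convergence is slow.

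\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$\epsilon$ & 0.001 & 0.01 & 0.05 & 0.1 & 0.25 & 0.5\\ \hline
$\dDT(\epsilon)$ & 0.0095 & 0.061 & 0.204 & 0.329 & 0.583 & 0.831\\
$\delta_*(\epsilon)$ & 0.0206 & 0.148 & 0.470 & 0.680 & 0.918 & 0.992\\
ratio & 2.2 & 2.4 & 2.3 & 2.1 & 1.6 & 1.2
\end{tabular}
\caption{The Donoho--Tanner curve and the covariance-free curve.}\label{tab}
\end{table}

\section{Proof of the main results}\label{sec:proof}

Let $\gamma$ be the standard Gaussian measure on $\R^p$, let $B_R$ be the closed centered ball of radius $R$, and let $P_V$ be the orthogonal projection onto $V$. Let $\cF_R$ be the set of $R$-Lipschitz convex functions on $\R^p$ that vanish at the origin. Theorem \ref{thm:norm} rests on two lemmas, which are proved in the Appendix. The first constructs a penalty for given priors.

\begin{lemma}\label{lem:ot}
Let $\pi_1,\dots,\pi_N>0$ have sum $\gamma(B_R)$, and let $\nu_m$ be a finitely supported probability measure on $V_m$ for each $m$. There are $f\in\cF_R$, Borel sets $A_m\subseteq B_R$ with $\gamma(A_m)=\pi_m$, and Borel maps $\xi_m:V_m\to V_m$ with the following property. If $g\sim\gamma(\cdot\mid A_m)$, then $x=\xi_m(P_{V_m}g)$ has law $\nu_m$, and $g\in\partial f(x)$ almost surely.
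\end{lemma}

The second couples such a vector $g$ with a Gaussian vector that is independent of its projection.

\begin{lemma}\label{lem:couple}
Let $V\subseteq\R^p$ be a subspace of dimension $d$, and let $A$ be a bounded Borel set with $\gamma(A)=e^{-L}>0$. There is a coupling of $g\sim\gamma(\cdot\mid A)$ and $z\sim\gamma$ in which $z$ is independent of $P_Vg$ and the following bounds hold.
\begin{enumerate}
\item[(a)] $\E\|z-g\|^2\le2d+2\sqrt{dL}+2L$.
\item[(b)] If $0<d<p$, $h>L/p$ and $t=\sqrt{1-\delta_*(d/p,h)}$, then
$\E\|z-tg\|^2\le p\,(1-t^2e^{h-L/p})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Choose $R$ with $\gamma(B_R)>\sum_me^{-L_m}$. Then choose $L_m'<L_m$ with $\sum_me^{-L_m'}=\gamma(B_R)$. We treat the two parts together by setting
\[
\begin{array}{lll}
t_m=1, & M_m'=2d_m+2\sqrt{d_mL_m'}+2L_m' & \text{in part (a)},\\[3pt]
t_m=\sqrt{1-\delta_m}, & M_m'=p\big(1-t_m^2e^{(L_m-L_m')/p}\big) & \text{in part (b)}.
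\end{array}
\]
In both cases $M_m'$ is strictly smaller than the bound to be proved.

\medskip\noindent\emph{Step 1: given priors.} Let $\nu_m$ be finitely supported probability measures on the $V_m$. Apply Lemma \ref{lem:ot} with $\pi_m=e^{-L'_m}$. For each $m$, couple $g$ and $z$ by Lemma \ref{lem:couple}, with $V=V_m$, $A=A_m$ and, in part (b), $h=L_m/p$. The point $x=\xi_m(P_{V_m}g)$ has law $\nu_m$ and is independent of $z$. Since $g\in\partial f(x)$,
\begin{equation}\label{bayes}
\int D_f(x,t_m)\,\nu_m(dx)=\E\dist^2\big(z,t_m\partial f(x)\big)\le\E\|z-t_mg\|^2\le M_m' .
\end{equation}
One function $f\in\cF_R$ satisfies (\ref{bayes}) for all $m$.

\medskip\noindent\emph{Step 2: convexity and compactness.} The set $\cF_R$ is convex. By the Arzel\`a--Ascoli theorem it is compact under locally uniform convergence. Fix $x$ and $t$. The map $f\mapsto D_f(x,t)$ is finite on $\cF_R$. It is convex, because a convex combination of subgradients of two functions is a subgradient of the same combination of the functions.

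The map is also lower semicontinuous. Indeed, let $f_j\to f$. Any sequence $u_j\in\partial f_j(x)$ lies in $B_R$, and its limit points belong to $\partial f(x)$. Hence $\dist(z,t\partial f(x))\le\liminf_j\dist(z,t\partial f_j(x))$ for every $z$, and Fatou's lemma applies.

\medskip\noindent\emph{Step 3: all points at once.} For $x\in V_m$ let
\[
\cG_{m,x}=\{f\in\cF_R:\ D_f(x,t_m)\le M_m'\}.
\]
These sets are closed and convex. Suppose that those indexed by some finite set $I$ of pairs $(m,x)$ have no common element. Consider
\[
C=\big\{a\in\R^I:\ \text{some } f\in\cF_R \text{ has } D_f(x,t_m)-M_m'\le a_{m,x}\text{ for all }(m,x)\in I\big\}.
\]
By Step 2 this set is closed and convex. It is stable under increasing the coordinates, and it does not contain $0$. Separating it from $0$ gives weights $\omega_{m,x}\ge0$ such that
\begin{equation}\label{sep}
\sum_{(m,x)\in I}\omega_{m,x}\big(D_f(x,t_m)-M_m'\big)>0\qquad\text{for all } f\in\cF_R .
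\end{equation}
For each $m$, let $\nu_m$ be proportional to the weights $\omega_{m,\cdot}$. If these have total zero, let $\nu_m$ be the point mass at $0$. Then (\ref{bayes}) contradicts (\ref{sep}). So every finite subfamily intersects. By compactness, the set $\cG=\bigcap_m\bigcap_{x\in V_m}\cG_{m,x}$ is not empty.

\medskip\noindent\emph{Step 4: a norm.} Let $f\in\cG$ and $\tau>0$. The function $x\mapsto f(\tau x)/\tau$ has subdifferential $\partial f(\tau x)$ at $x$, so it belongs to $\cG$. As $\tau\downarrow0$, these functions converge locally uniformly to the directional derivative $f_0(x)=f'(0;x)$. Hence $f_0\in\cG$, and $f_0$ is positively homogeneous. By the symmetry of $\gamma$, the function $x\mapsto f_0(-x)$ is also in $\cG$. Therefore the seminorm $f_1(x)=\{f_0(x)+f_0(-x)\}/2$ is in $\cG$.

For $\eta>0$, the function $f_2=f_1+\eta\|\cdot\|$ is a norm. Its subdifferential at $x$ contains a translate of $\partial f_1(x)$ by a vector of length at most $\eta$. Thus $\sqrt{D_{f_2}(x,t_m)}\le\sqrt{M_m'}+\eta$ for all $x\in V_m$. There are finitely many $m$, so a small enough $\eta$ gives the theorem.
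\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Apply Theorem \ref{thm:norm}(a) in $\R^n$ to the subspaces spanned by the sets $S$ of columns of $X$, with $L_S=\ell_{|S|}$. Call the resulting norm $f_X$. The remaining argument is the usual one for proximal estimators.

Write $w=\sigma z$, $\hat\mu=X\hat\beta$ and $x=X\beta$. By optimality, there is $\hat u\in\partial f_X(\hat\mu)$ such that $y-\hat\mu-\sigma\hat u$ is orthogonal to the range of $X$. For any $u\in\partial f_X(x)$ we have $\langle\hat u-u,\hat\mu-x\rangle\ge0$. Hence
\[
\langle\hat\mu-\mu,\hat\mu-x\rangle=\sigma\langle z-\hat u,\hat\mu-x\rangle\le\sigma\langle z-u,\hat\mu-x\rangle .
\]
Twice the left side equals $\|\hat\mu-\mu\|^2+\|\hat\mu-x\|^2-\|x-\mu\|^2$. Twice the right side is at most $\sigma^2\|z-u\|^2+\|\hat\mu-x\|^2$. Minimizing over $u$ and taking expectations gives
\[
\E\|\hat\mu-\mu\|^2\le\|x-\mu\|^2+\sigma^2D_{f_X}(x,1).
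\]
The point $x$ lies in the span of $k$ columns, which has dimension at most $k$. Theorem \ref{thm:norm}(a) now gives the result.
\end{proof}

For random designs we use the following variant of the error bound of \citet{toh}. A proof is included in the Appendix.

\begin{proposition}\label{prop:gordon}
Let $f$ be a norm and let $t,r>0$. Suppose that $D_f(\Sigma^{1/2}\beta_0,t)\le M$ and that $\kappa=(\sqrt M+1+r)/\sqrt n<1$. With probability at least $1-e^{-r^2/2}$, every minimizer $\hat\beta$ of $\|y-X\beta\|+tf(\Sigma^{1/2}\beta)/\sqrt n$ satisfies (\ref{err}).
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Let $\R^S$ be the space of vectors supported on $S$. Apply Theorem \ref{thm:norm}(b) to the subspaces $\Sigma^{1/2}\R^S$ with $0<|S|<p$ and $L_S=\ell_{|S|}$. With the resulting norm $f$, put $f_\Sigma(\beta)=f(\Sigma^{1/2}\beta)$. The support of $\beta_0$ lies in a set of size $k$, so $D_f(\Sigma^{1/2}\beta_0,t_k)\le M_k$. Proposition \ref{prop:gordon} gives (\ref{err}).

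If $w=0$, then (\ref{err}) says that $\beta_0$ is the only minimizer of (\ref{sqrt}). It is therefore the only solution of (\ref{prog}). Finally, $k/p\to\epsilon$ implies $\ell_k/p\to H(\epsilon)$. With $r=p^{1/4}$ we get $\kappa^2\to\delta_*(\epsilon)/\delta$, which gives the asymptotic statements.
\end{proof}

The lower bounds use one more lemma. It finds a point of the model at which a given penalty has few subgradients.

\begin{lemma}\label{lem:extreme}
Let $\cU=V_1\cup\dots\cup V_N$ span $\R^p$, and let $f$ be a nonconstant penalty. There is a nonzero $x\in\cU$ such that every $u\in\partial f(x)$ satisfies
\[
\langle u,x/\|x\|\rangle=\max_m\|P_{V_m}u\|>0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The change of variable $x=\Sigma^{1/2}\beta$ preserves models, norms and penalties, so we may assume $\Sigma=I$. Part (a) follows from Theorem \ref{thm:norm}(b) with all $L_m=hp+1$, together with Proposition \ref{prop:gordon} with $w=0$ and $r=p^{1/4}$.

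For part (b), put $d=\lfloor\epsilon p\rfloor$. Since $\delta<\epsilon+(1-\epsilon)q(\epsilon,h)$, we can choose
\[
\max\Big\{\epsilon,\frac{\delta-\epsilon}{1-\epsilon}\Big\}<q_1<q_2<q(\epsilon,h).
\]
Draw $N=\lfloor e^{hp}\rfloor$ independent uniformly distributed subspaces $V_m$ of dimension $d$. For a fixed unit vector $u$, the variable $\|P_{V_m}u\|^2$ has the Beta$(d/2,(p-d)/2)$ law. By Stirling's formula, it exceeds $q_2$ with probability $\exp\{-pK(\epsilon,q_2)/2+o(p)\}$. We have $K(\epsilon,q_2)<2h$. So, for some $c>0$ and all large $p$, the probability that it exceeds $q_2$ for no $m$ is at most $\exp(-e^{cp})$. The unit sphere has a net of mesh $\sqrt{q_2}-\sqrt{q_1}$ with $e^{O(p)}$ points. By a union bound, for large $p$ we can fix the subspaces so that
\begin{equation}\label{cover}
\max_m\|P_{V_m}u\|\ge\sqrt{q_1}\,\|u\|\qquad\text{for all }u\in\R^p .
\end{equation}
In particular their union spans $\R^p$.

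A constant penalty recovers nothing, because $n<p$. Let $f$ be nonconstant, take $x$ from Lemma \ref{lem:extreme}, and put $e=x/\|x\|$. Let $V$ be one of the subspaces containing $x$, and put $W=V\cap e^\perp$. If $x$ solves (\ref{prog}) with $y=Xx$, then the row space of $X$ contains some $u\in\partial f(x)$. The lemma gives $\langle u,e\rangle\ge\|P_Vu\|$, which forces $u\in W^\perp$. Together with (\ref{cover}), it also gives $\langle u,e\rangle\ge\sqrt{q_1}\|u\|>0$.

Let $E$ be the intersection of the row space with $W^\perp$. We have shown that recovery of $x$ implies $\|P_Ee\|^2\ge q_1$. Now $E$ is a uniformly distributed subspace of $W^\perp$ of dimension $(n-d+1)_+$, the space $W^\perp$ has dimension $p-d+1$, and $e\in W^\perp$. Hence the law of $\|P_Ee\|^2$ does not depend on $f$, and
\[
\|P_Ee\|^2\to\frac{(\delta-\epsilon)_+}{1-\epsilon}<q_1\quad\text{in probability}.\qedhere
\]
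\end{proof}

\section{Discussion}

Dependence can remove the phase transition of every weighted LASSO, but a suitable norm retains one. For each fixed signal, the sample size guaranteed by that norm depends only on the dimension of the subspace containing the signal and on the number of competing subspaces. For general unions of subspaces in the proportional regime, the worst case of this relation is exactly (\ref{curve2}).

The main limitation is computational. The norm is a solution of an infinite convex feasibility problem, and even the transport step involves one region per support. We do not expect an efficient evaluation for all designs, in view of the hardness results for sparse outputs in \citet{zwj14} and \citet{fkt}. Our theorems imply that a lower bound beyond the order $k\log(p/k)$ for convex penalized regression must restrict the penalty in some further way, for example through its form or its computational cost. It would be useful to find classes of covariances, beyond the block-diagonal ones, for which the norm decomposes into low-dimensional pieces. Note also that Theorem \ref{thm:phase} requires knowledge of $\Sigma$, whereas Theorem \ref{thm:risk} uses only the observed design and the noise level.

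Three mathematical questions remain open. The first is the value of $\dcvx(\epsilon)$ at fixed $\epsilon$, for which Corollary \ref{cor:id} gives only two bounds. The second is whether a comparable number of measurements lets one norm recover all sparse signals simultaneously from a single draw of $X$. The third concerns curved models such as low-rank tensors. Lemma \ref{lem:ot} uses the linearity of each $V_m$, so exact recovery for such models needs a further idea.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:ot}}

Let $x_1,\dots,x_J$ be the distinct points in the supports of the $\nu_m$. Put $\alpha_j=\sum_m\pi_m\nu_m(\{x_j\})>0$, so that $\sum_j\alpha_j=\gamma(B_R)$. For $\lambda\in\R^J$ define
\[
\varphi_\lambda(u)=\max_j\{\langle u,x_j\rangle-\lambda_j\},\qquad
\Psi(\lambda)=\int_{B_R}\varphi_\lambda\,d\gamma+\sum_j\alpha_j\lambda_j .
\]
The function $\Psi$ is continuous, and it is unchanged when the same constant is added to all $\lambda_j$. If $\min_j\lambda_j=0$, then $\Psi(\lambda)\ge\sum_j\alpha_j\lambda_j-R\max_j\|x_j\|$. Hence $\Psi$ attains its minimum at some $\lambda$.

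Let $C_j$ be the set of $u\in B_R$ at which $j$ is the only maximizing index in $\varphi_\lambda(u)$. Ties occur on finitely many hyperplanes. So $\Psi$ is differentiable with $\partial\Psi/\partial\lambda_j=\alpha_j-\gamma(C_j)$, and at the minimum $\gamma(C_j)=\alpha_j$.

Define
\[
f(x)=\max_{u\in B_R}\{\langle u,x\rangle-\varphi_\lambda(u)\}.
\]
This function is convex and $R$-Lipschitz, and any maximizing $u$ is a subgradient at $x$. For all $u$ we have $\langle u,x_j\rangle-\varphi_\lambda(u)\le\lambda_j$, with equality on $C_j$. Therefore $C_j\subseteq\partial f(x_j)$. Subtracting $f(0)$ puts $f$ in $\cF_R$.

Split each $C_j$ into disjoint Borel sets $C_{j,m}$ of measure $\pi_m\nu_m(\{x_j\})$, and let $A_m=\bigcup_jC_{j,m}$. Then $\gamma(A_m)=\pi_m$. For $v\in V_m$, let $\xi_m(v)$ be the point $x_j$ in the support of $\nu_m$ that maximizes $\langle v,x_j\rangle-\lambda_j$, taking the smallest index in case of a tie.

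Suppose that $g\in C_{j,m}$ with $\nu_m(\{x_j\})>0$. Then $j$ is the only maximizer of $\langle g,x_i\rangle-\lambda_i$ over all $i$, and hence over those $i$ with $x_i$ in the support of $\nu_m$. These points lie in $V_m$, so for them $\langle g,x_i\rangle=\langle P_{V_m}g,x_i\rangle$. Thus $\xi_m(P_{V_m}g)=x_j$ and $g\in\partial f(x_j)$. Since $\gamma(C_{j,m}\mid A_m)=\nu_m(\{x_j\})$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:couple}}

Put $d'=p-d$. In orthonormal coordinates adapted to $V$ and $V^\perp$, write $g=(v,g')$ with $v\in\R^d$ and $g'\in\R^{d'}$. Let $\Ent$ denote differential entropy. The density of $g$ is bounded and has bounded support, so all entropies below are finite. Put $Q=\E\|g\|^2$. From the form of the density,
\begin{equation}\label{ent}
\Ent(g)=\frac p2\log(2\pi e)+\frac{Q-p}2-L .
\end{equation}
Define $b>0$ and then $a$ by
\[
\Ent(g'\mid v)=\frac{d'}2\log(2\pi e\,b),\qquad Q=da+d'b .
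\]
If $d'=0$, take $b=1$. If $d=0$, drop the second equation and take $a=1$.

The Gaussian law maximizes entropy for a given second moment. Hence $d'b\le\E\|g'\|^2$. For $d\ge1$ this gives $\E\|v\|^2\le da$, so $a>0$ and $\Ent(v)\le\frac d2\log(2\pi e\,a)$. The chain rule and (\ref{ent}) now yield, in all cases,
\begin{equation}\label{constraint}
Q-p-d\log a-d'\log b\le2L .
\end{equation}
Let $\psi(s)=s-1-\log s\ge0$. For $d\ge1$, inequality (\ref{constraint}) reads
\begin{equation}\label{constraint2}
d\,\psi(a)+d'\,\psi(b)\le2L .
\end{equation}

\medskip\noindent\emph{The coupling.} Draw $v$ from its marginal law and $z\sim\gamma$ independently. Let $z_1',\dots,z'_{d'}$ be the coordinates of $z$ in $V^\perp$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $F_i$ and $\rho_i$ be the conditional distribution function and density of $g_i'$ given $(v,g_1',\dots,g_{i-1}')$. Successively set
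\[
g_i'=T_i(z_i'),\qquad T_i=F_i^{-1}\circ\Phi .
\]
Then $g=(v,g')$ has the required law, and $z$ is independent of $v$.

Condition on $v,z_1',\dots,z'_{i-1}$. The function $T_i$ is bounded and nondecreasing. Integration by parts gives
\[
\int sT_i(s)\phi(s)\,ds=\int\phi\,dT_i\ge\int\dot T_i\,\phi\,ds,
\]
where $\dot T_i$ is the almost everywhere derivative. The law of $T_i(z_i')$ is absolutely continuous, so we may differentiate $F_i\circ T_i=\Phi$ almost everywhere. This gives $\rho_i(T_i)\dot T_i=\phi$. Taking logarithms and full expectations,
\[
\E\log\dot T_i(z_i')=\Ent(g_i'\mid v,g_1',\dots,g_{i-1}')-\tfrac12\log(2\pi e).
\]
These quantities sum to $\frac{d'}2\log b$. By Jensen's inequality, $\sum_i\E z_i'g_i'\ge\sum_i\E\dot T_i(z_i')\ge d'\sqrt b$. The component of $z$ in $V$ is centered and independent of $v$. Therefore $\E\langle z,g\rangle\ge d'\sqrt b$, and for every $t>0$,
\begin{equation}\label{cost}
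\E\|z-tg\|^2\le p+t^2Q-2td'\sqrt b .
\end{equation}

\medskip\noindent\emph{Part (a).} Insert (\ref{constraint}) into (\ref{cost}) with $t=1$, and use $\log b-2\sqrt b\le-2$. We get
\[
\E\|z-g\|^2\le2d+2L+d\log a .
\]
This suffices if $d=0$ or $a\le1$. For $a>1$ we have $\psi(a)\ge(\log a)^2/2$. Then (\ref{constraint2}) gives $d\log a\le2\sqrt{dL}$.

\medskip\noindent\emph{Part (b).} Put $\epsilon=d/p$, $q=q(\epsilon,h)$ and $\Delta=h-L/p>0$, so that $t^2=(1-\epsilon)(1-q)$. Put $\theta=Q/p$ and $\tilde q=\epsilon a/\theta\in(0,1)$. Then $(1-\epsilon)b=\theta(1-\tilde q)$, and (\ref{constraint2}) becomes
\[
\psi(\theta)+K(\epsilon,\tilde q)\le K(\epsilon,q)-2\Delta .
\]
In particular $\tilde q<q$. It follows that
\[
\psi(\theta)+2\Delta\le\epsilon\log\frac{\tilde q}{q}+(1-\epsilon)\log\frac{1-\tilde q}{1-q}\le\log\frac{1-\tilde q}{1-q}.
\]
Since $\theta-1\ge2\log\frac{\theta+1}2$, we also have $\psi(\theta)\ge\log\frac{(\theta+1)^2}{4\theta}$. Hence
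\[
2\sqrt{\theta(1-\tilde q)}\ge e^{\Delta}(\theta+1)\sqrt{1-q}.
\]
Dividing (\ref{cost}) by $p$, we conclude that
\begin{align*}
\frac1p\E\|z-tg\|^2&\le1+t^2\theta-2t\sqrt{(1-\epsilon)\theta(1-\tilde q)}\\
&\le1+t^2\theta-t^2e^\Delta(\theta+1)\le1-t^2e^\Delta .
\end{align*}
\qed

\subsection{Proof of Proposition \ref{prop:gordon}}

Condition on $w$. Write $X=G\Sigma^{1/2}/\sqrt n$, where $G$ has independent standard normal entries, and put $x=\Sigma^{1/2}\beta_0$. We use the comparison inequality of \citet{gordon} in the following form. For $\rho>0$ and a continuous function $\chi$,
\[
\E\min_{\|v\|=\rho}\max_{\|a\|=1}\{a^TGv+\chi(v,a)\}\ge
\E\min_{\|v\|=\rho}\max_{\|a\|=1}\{\rho\,g^Ta-z^Tv+\chi(v,a)\},
\]
where $g\sim N(0,I_n)$ and $z\sim N(0,I_p)$ are independent. Apply it to
\[
Y_\rho=\min_{\|v\|=\rho}\big\{\|Gv-\sqrt n\,w\|+t\big(f(x+v)-f(x)\big)\big\}.
\]
For $u\in\partial f(x)$ and $\|v\|=\rho$ we have $t(f(x+v)-f(x))-z^Tv\ge-\rho\|z-tu\|$. Hence
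\[
\E Y_\rho\ge\E\|\rho g-\sqrt n\,w\|-\rho\sqrt M\ge\sqrt{n(\rho^2+\|w\|^2)}-\rho-\rho\sqrt M .
\]
The last step uses that a $\rho$-Lipschitz function of $g$ has variance at most $\rho^2$.

The variable $Y_\rho$ is a $\rho$-Lipschitz function of $G$. By Gaussian concentration, with probability at least $1-e^{-r^2/2}$,
\[
Y_\rho/\sqrt n\ge\sqrt{\rho^2+\|w\|^2}-\kappa\rho .
\]
The right side exceeds $\|w\|$ whenever $\rho>\rho_0:=2\kappa\|w\|/(1-\kappa^2)$. In that case the objective is strictly larger on the sphere $\|\beta-\beta_0\|_\Sigma=\rho$ than at $\beta_0$. By convexity, all minimizers lie inside this sphere. Thus, for each $\rho>\rho_0$, the probability that some minimizer has error above $\rho$ is at most $e^{-r^2/2}$. Letting $\rho\downarrow\rho_0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:extreme}}

The convex hull of $\cU$ is $\R^p$. If $f\le f(0)$ on $\cU$, then $f$ is bounded above on $\R^p$ and is therefore constant. So $f$ takes some value $c>f(0)$ on $\cU$. Let $x$ be a point of smallest Euclidean norm in the closed set $\cU\cap\{f\ge c\}$. Then $x\ne0$. By continuity, $f(x)=c$ and $f(x')\le c$ for all $x'\in\cU$ with $\|x'\|\le\|x\|$.

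Let $u\in\partial f(x)$. For each such $x'$ we have $\langle u,x'-x\rangle\le f(x')-c\le0$. Maximizing over $x'$ gives $\langle u,x\rangle=\|x\|\max_m\|P_{V_m}u\|$. Taking $x'=0$ gives $\langle u,x\rangle\ge c-f(0)>0$. \qed

\subsection{Proof of Proposition \ref{prop:lasso}}

Choose $s$ and $0<\epsilon'\le\epsilon$ with $\delta<(1-\epsilon')(1-1/s)$. Let $\mathbf 1\in\R^s$ be the vector of ones, and define $\Sigma_s$ by $\Sigma_s^{1/2}=I-(1-\eta)\mathbf 1\mathbf 1^T/s$. The constant $\eta\in(0,1)$ is fixed below. Write $X=G\Sigma^{1/2}/\sqrt n$ as before.

Select the $J=\lfloor\epsilon'p/s\rfloor$ blocks of largest total weight, and let $W$ be the smallest total weight among them. Let $\beta_0$ be the indicator vector of the selected blocks. Its penalty is at least $WJ$, and $\Sigma^{1/2}\beta_0=\eta\beta_0$. Every coordinate outside these blocks has weight at most $W$.

Let $E$ be the space of vectors that vanish on the selected blocks and sum to zero on each other block. Then $\dim E\ge(1-\epsilon')(1-1/s)p$, and $\Sigma^{1/2}$ is the identity on $E$. We use the standard bounds on the extreme singular values of a Gaussian matrix. With probability tending to one, $\|G\|\le3\sqrt p$ and the restriction of $G$ to $E$ has $n$ singular values of size at least $c\sqrt p$. Here $c\in(0,1)$ depends only on $\delta$, $\epsilon'$ and $s$.

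On this event, some $\beta'\in E$ satisfies $X\beta'=X\beta_0$ and $\|\beta'\|\le3\eta\sqrt p/c$. Its penalty is at most $W\|\beta'\|_1\le3W\eta p/c$. For $\eta=c\epsilon'/(6s)$ and large $p$, this is at most $WJ$. Since $\beta'\ne\beta_0$, the signal is not recovered. \qed

\subsection{Proof of Corollary \ref{cor:id}}

The upper bound is Theorem \ref{thm:phase}. For the lower bound, let $\Sigma=I$, $k=\lfloor\epsilon p\rfloor$ and $\delta<\dDT(\epsilon)$. A constant penalty recovers nothing. For a nonconstant penalty $f$, apply Lemma \ref{lem:extreme} to the coordinate subspaces of dimension $k$. Let $x$ be the resulting point, and let $S$ be a set of size $k$ containing its support.

Every $u\in\partial f(x)$ satisfies $\langle u,x/\|x\|\rangle=\max_{|S'|=k}\|u_{S'}\|>0$. This forces $u_S=\tau\sqrt k\,x_S/\|x\|$ for some $\tau>0$. It also forces $|u_j|\le\min_{i\in S}|u_i|\le\tau$ for $j\notin S$. Let $O$ be an orthogonal matrix that fixes the coordinates outside $S$ and maps $\sqrt k\,x/\|x\|$ to the indicator vector $\mathbf 1_S$. Then $Ou/\tau$ is a subgradient of $\|\cdot\|_1$ at $\mathbf 1_S$.

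If $f$ recovers $x$ from the design $X$, then some such $u$ lies in the row space of $X$. In that case $\mathbf 1_S$ solves its own $l_1$ program for the design $XO^T$. This design has the same law as $X$, so the event has probability tending to zero, uniformly in $f$. Hence $\dcvx(\epsilon)\ge\dDT(\epsilon)$.

For the last claim, put $q=q(\epsilon,h)$ and $a=q/\epsilon>1$. Since $(1-\epsilon)\log\frac{1-\epsilon}{1-q}\ge q-\epsilon$, we have $\epsilon\psi(a)\le2h$. As in the proof of Lemma \ref{lem:couple}(a), this gives $\epsilon\log a\le2\sqrt{\epsilon h}$. Therefore
\[
\delta_*(\epsilon,h)\le\epsilon+q=2\epsilon+\epsilon\log a+\epsilon\psi(a)\le2\epsilon+2\sqrt{\epsilon h}+2h .
\]
At $h=H(\epsilon)$ the right side is asymptotic to $2\epsilon\log(1/\epsilon)$, and so is $\dDT(\epsilon)$. \qed

\subsection{Proof of Corollary \ref{cor:block}}

Let block $b$ have length $s_b$. Apply Theorem \ref{thm:norm}(a) in $\R^{s_b}$ to the subspaces $\Sigma_b^{1/2}\R^S$, where $S$ runs over all subsets of the block, with
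\[
L_S=|S|\log\frac1\epsilon+(s_b-|S|)\log\frac1{1-\epsilon}+s_b\big(h-H(\epsilon)\big).
\]
This is allowed because $\sum_Se^{-L_S}=e^{-s_b(h-H(\epsilon))}<1$. Let $\tilde f_b$ be the resulting norm, and put $f_b(\beta_b)=\tilde f_b(\Sigma_b^{1/2}\beta_b)$.

The subdifferential of $f(x)=\sum_b\tilde f_b(x_b)$ is the product of the block subdifferentials, so $D_f(\cdot,1)$ is additive over blocks. Let $S_b$ be the support of $\beta_0$ within block $b$. Then $\sum_b|S_b|\le\epsilon p$. Since $\epsilon\le1/2$, this also gives $\sum_bL_{S_b}\le hp$. By the Cauchy--Schwarz inequality,
\[
D_f(\Sigma^{1/2}\beta_0,1)\le\sum_b\Big(2|S_b|+2\sqrt{|S_b|L_{S_b}}+2L_{S_b}\Big)\le p\big(2\epsilon+2\sqrt{\epsilon h}+2h\big).
\]
Proposition \ref{prop:gordon} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Alexandrov(2005)]{alex}
Alexandrov, A.~D. (2005). \emph{Convex Polyhedra}. Springer.

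\bibitem[Amelunxen et~al.(2014)]{almt}
Amelunxen, D., M.~Lotz, M.~B. McCoy, and J.~A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.

\bibitem[Aurenhammer et~al.(1998)]{aha}
Aurenhammer, F., F.~Hoffmann, and B.~Aronov (1998). Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 61--76.

\bibitem[Birg\'e and Massart(2001)]{bm}
Birg\'e, L. and P.~Massart (2001). Gaussian model selection. \emph{Journal of the European Mathematical Society} 3, 203--268.

\bibitem[Blumensath and Davies(2009)]{bd}
Blumensath, T. and M.~E. Davies (2009). Sampling theorems for signals from the union of finite-dimensional linear subspaces. \emph{IEEE Transactions on Information Theory} 55, 1872--1882.

\bibitem[Bolley et~al.(2018)]{bgg}
Bolley, F., I.~Gentil, and A.~Guillin (2018). Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities. \emph{Annals of Probability} 46, 261--301.

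\bibitem[Brenier(1991)]{brenier}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics} 44, 375--417.

\bibitem[Celentano and Montanari(2022)]{cm}
Celentano, M. and A.~Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Annals of Statistics} 50. arXiv:1903.10603.

\bibitem[Celentano et~al.(2023)]{cmw}
Celentano, M., A.~Montanari, and Y.~Wei (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Annals of Statistics} 51. arXiv:2007.13716.

\bibitem[Chandrasekaran et~al.(2025)]{cms}
Chandrasekaran, G., R.~Meka, and K.~Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

\bibitem[Chandrasekaran et~al.(2012)]{crpw}
Chandrasekaran, V., B.~Recht, P.~A. Parrilo, and A.~S. Willsky (2012). The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics} 12, 805--849.

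\bibitem[Donoho et~al.(1992)]{dj}
Donoho, D.~L., I.~M. Johnstone, J.~C. Hoch, and A.~S. Stern (1992). Maximum entropy and the nearly black object. \emph{Journal of the Royal Statistical Society B} 54, 41--81.

\bibitem[Donoho et~al.(2011)]{dmm}
Donoho, D.~L., A.~Maleki, and A.~Montanari (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Transactions on Information Theory} 57, 6920--6941.

\bibitem[Donoho and Tanner(2009)]{dt09}
Donoho, D.~L. and J.~Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{Journal of the American Mathematical Society} 22, 1--53.

\bibitem[Foster et~al.(2015)]{fkt}
Foster, D., H.~Karloff, and J.~Thaler (2015). Variable selection is hard. \emph{Conference on Learning Theory}. arXiv:1412.4832.

\bibitem[Gordon(1988)]{gordon}
Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 84--106.

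\bibitem[Huang(2021)]{huang}
Huang, H. (2021). LASSO risk and phase transition under dependence. arXiv:2103.16035.

\bibitem[Kelner et~al.(2021)]{kkmr21}
Kelner, J., F.~Koehler, R.~Meka, and D.~Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

\bibitem[Kelner et~al.(2022)]{kkmr22}
Kelner, J., F.~Koehler, R.~Meka, and D.~Rohatgi (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

\bibitem[Knothe(1957)]{knothe}
Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan Mathematical Journal} 4, 39--52.

\bibitem[Leung and Barron(2006)]{lb}
Leung, G. and A.~R. Barron (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory} 52, 3396--3410.

\bibitem[Oymak and Hassibi(2016)]{oh}
Oymak, S. and B.~Hassibi (2016). Sharp MSE bounds for proximal denoising. \emph{Foundations of Computational Mathematics} 16, 965--1029.

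\bibitem[Rao et~al.(2012)]{rrn}
Rao, N., B.~Recht, and R.~Nowak (2012). Signal recovery in unions of subspaces with applications to compressive imaging. Preprint.

\bibitem[Rigollet and Tsybakov(2011)]{rt}
Rigollet, P. and A.~Tsybakov (2011). Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics} 39, 731--771.

\bibitem[Talagrand(1996)]{tal}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6, 587--600.

\bibitem[Thrampoulidis et~al.(2014)]{toh}
Thrampoulidis, C., S.~Oymak, and B.~Hassibi (2014). Simple error bounds for regularized noisy linear inverse problems. \emph{IEEE International Symposium on Information Theory}.

\bibitem[Traonmilin et~al.(2024)]{tgv}
Traonmilin, Y., R.~Gribonval, and S.~Vaiter (2024). A theory of optimal convex regularization for low-dimensional recovery. \emph{Information and Inference} 13.

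\bibitem[Zhang et~al.(2014)]{zwj14}
Zhang, Y., M.~J. Wainwright, and M.~I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Conference on Learning Theory}.

\bibitem[Zhang et~al.(2017)]{zwj17}
Zhang, Y., M.~J. Wainwright, and M.~I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics} 11, 752--799.

\end{thebibliography}

\end{document}
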